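# At most two steady states: saddle-node bifurcation in regulated low-loss single-switch converters operated above resonance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Saddle-node bifurcation (SNB) is studied in the exact two-stage model of a converter with one PWM switch and a linear network of arbitrary order. Suppose first that the network is lossless and that the switching frequency exceeds all of its natural frequencies. The switch then acts on mean values as an ideal transformer whose ratio increases strictly with the duty cycle, however large the ripple is. Next, resistors and a regulator with integral action are added. The power stage is assumed open-loop stable, with nondegenerate DC equations. Under the corresponding frequency condition and an explicit loss bound independent of the order, there are at most two unsaturated $T$-periodic solutions, and at most one is stable. SNB can then occur only at the global maximum or minimum of the regulated mean. The frequency threshold is sharp, and the loss bound cannot be omitted.

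**KEY WORDS:** DC-DC power conversion, saddle-node bifurcation, multiple steady states, PWM switch, integral control, large ripple

## 1 Introduction

Exact SNB boundary conditions for voltage mode control (VMC) and current mode control (CMC) were derived by Fang [1], and developed for the buck converter in [2]. The main lesson drawn in [1] concerns the steady-state value of the controlled signal as a function of the duty cycle. A monotone curve gives no SNB, whereas a $\Lambda$-shaped curve gives two solutions that merge. In the boost converter, inductor resistance turns the first shape into the second [1, 3].

The exact conditions in [1] test a given operating point. The shape of the boost curve is taken from the average model, as it is in [3] and in a recent study of PI control [4]. The exact curve is transcendental, and multiple periodic solutions of exact models are known [5]. Averaging theory [6] applies to a fixed circuit at sufficiently high frequency, and ripple corrections to its DC values are given in [7]. To the best of my knowledge, no earlier result bounds the number of exact steady states for a general class of topologies, independently of their order. Could an extra filter section or a large ripple create another stable operating point?

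This paper answers the question for converters with one PWM switch, that is, one transistor-diode pair [8]. This class includes the buck, boost, buck-boost, Ćuk and SEPIC converters with any number of filter sections. There are four results.

1. A lossless converter switched above its highest natural frequency has exactly the mean values of the average model, after a strictly increasing change of the duty cycle (Theorem 1).
2. A nondegenerate, open-loop stable converter with integral action has at most two unsaturated $T$-periodic solutions, and at most one stable one, if it satisfies an explicit frequency condition and an explicit loss bound (Theorem 2).
3. In a passive, nondegenerate converter with no resistive coupling at the switch, a maximum of the average curve bounds the mean output of every bounded solution, periodic or not (Theorem 3).
4. If either of the two conditions of Theorem 2 is dropped, several stable solutions can coexist (Theorem 4).

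Only two-stage operation is considered, meaning continuous conduction or bidirectional switches. Saturated and subharmonic solutions are not counted in Theorem 2. Loops without an integrator, such as CMC with the voltage loop open, are not covered.

Section 2 gives the model, and Section 3 derives exact steady-state and small-signal formulas. The four theorems are proved in Sections 4-7. Section 8 concludes.

## 2 Operation of a Regulated Single-Switch Converter

### 2.1 Power Stage

Time is measured in clock periods $T=1/f_s$. The state $x\in\mathbf R^N$ is scaled so that the stored energy is $|x|^2/2$, and all matrix norms are spectral norms. The gate signal is $q=1$ in stage $S_1$ $(0\le t<D)$ and $q=0$ in stage $S_2$ $(D\le t<1)$. A *single-switch converter* is a system

$$\dot x=A_2x+b+qBJz,\qquad z=Cx+z_0,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix} \tag{1}$$

with $B\in\mathbf R^{N\times2}$ and $C\in\mathbf R^{2\times N}$. Put $A_1=A_2+BJC$ and $A(t)=A_2+q(t)BJC$.

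In circuit terms, $z=\sqrt T\,(v/\sqrt{R_0},\ \sqrt{R_0}\,i)^\top$. Here $v$ is the voltage blocked by the switch, $i$ is the commutated current, and $R_0$ is any chosen impedance level. Thus $qv$ is the diode voltage and $qi$ is the transistor current. DC sources and sinks enter through $b$ and $z_0$.

The converter is *lossless* if $A_2^\top=-A_2$ and $C=B^\top$. In that case $A_1$ is also skew-symmetric.

### 2.2 Regulator

The regulated signal is $v_o=Ex+qFz+\text{const}$, where $E$ and $F$ are row vectors. It may be a voltage or a current. Stage $S_1$ ends when the compensator output $y$ first falls to the ramp $h(t)$. During $S_1$,

$$y=k\xi+(\text{an affine function of }x\text{ and }x_c),\qquad k>0 \tag{2}$$

The integrator obeys $\dot\xi=v_r-v_o$ in both stages. The vector $x_c$ is the state of any asymptotically stable linear filter driven by $x$, $v_o$ and $v_r$. This covers PI, type II and type III compensators, in VMC or with an inner peak current loop.

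A *switching solution* is a $T$-periodic solution with $0<D<1$ and a transversal crossing, $\dot y(D^-)<\dot h(D)$.

### 2.3 Three Dimensionless Numbers

Choose a lossless reference converter with matrices $A_1^0,A_2^0,B^0$, normally the same circuit without its resistors. A lossless converter is its own reference. The *frequency ratio* $\lambda$ is any positive number such that

$$\|A_i\|\le2\pi\lambda,\qquad \|A_i^0\|\le 2\pi\lambda\qquad(i=1,2) \tag{3}$$

For a lossless converter one can take $\lambda=f_0/f_s$, where $f_0$ is the highest natural frequency of the two stages. With losses, (3) also bounds the damping rates.

The *loss number* is

$$\delta=\sigma\beta^2+2\pi\lambda\tau\beta \tag{4}$$

where

$$\sigma=\max_i\|A_i-A_i^0\|,\quad \tau=\|B-B^0\|+\|C^\top-B^0\|,\quad \beta=\max(\|B\|,\|C\|,\|B^0\|)$$

Let $\langle\cdot\rangle$ be the mean over a period, and write $\bar x=\langle x\rangle$, $\bar z=\langle z\rangle$ and $p=\langle qz\rangle$. Every periodic solution satisfies the DC equations

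$$0=A_2\bar x+b+BJp,\qquad \bar z=C\bar x+z_0 \tag{5}$$

The average model adds the approximation $p=D\bar z$. The following hypotheses are used only where stated.

**(H1) Nondegenerate DC equations.** The solutions $(\bar x,\bar z,p)$ of (5) form a two-dimensional plane. On this plane, $(\bar z,p)$ is nonzero and determines $\bar x$, and the mean of $v_o$ is not constant. The pairs $(\bar z,p)$ then satisfy one homogeneous relation, unique up to scale,

$$a_1^\top\bar z+a_2^\top p=0 \tag{6}$$

The matrix $G=[a_1,a_2]$ is required to be invertible. Its condition number is denoted by $\chi=\|G\|\|G^{-1}\|$.

**(H2) Open-loop stability.** The power stage is asymptotically stable for each fixed $D\in(0,1)$.

Equation (6) is the DC law of the load, with the source eliminated. Let $V,I,V_d,I_q$ be the means of $v,i,qv,qi$. For a load $R=R_0$ and otherwise ideal elements, one has:

| Converter | Relation (6) | $\chi$ |
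|---|---|---|
| Buck | $V_d=RI$ | $1$ |
| Boost | $V=R(I-I_q)$ | $(3+\sqrt5)/2$ |
| Buck-boost, Ćuk, SEPIC | $V_d=R(I-I_q)$ | $(3+\sqrt5)/2$ |

Lossless low-pass filter sections do not change these relations.

Finally, let $M(D)=\langle v_o\rangle$ be the exact steady-state curve of the power stage, and let $M_a(D)$ be the curve of the average model.

## 3 Steady-State and Small-Signal Analysis

### 3.1 Exact Elimination of the Ripple

For a periodic function $f$, let $\mathcal If$ be the zero-mean primitive of $f-\langle f\rangle$. By Fourier series, $\mathcal I$ is skew-adjoint on $L^2(0,1)$ and has norm $1/(2\pi)$. Put $\phi=\mathcal Iq$ and $w=D(1-D)$. Then $\phi$ is a triangular wave of peak-to-peak height $w$, so $\langle\phi^2\rangle=w^2/12$.

If $\lambda<1$, the operator $\mathcal IA$ has norm at most $\lambda$. The equation $Y=\mathcal I(AY+qBJ)$ therefore has a unique solution. It defines

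$$Y=\sum_{k\ge0}(\mathcal IA)^k\phi BJ,\qquad W(t)=I+CY(t),\qquad Q(D)=\langle qW\rangle \tag{7}$$

**Lemma 1.** *Let $\lambda<1$. The $T$-periodic solutions of (1) are exactly the functions $x=\bar x+Y\bar z$ for which (5) holds with $p=Q(D)\bar z$. They satisfy $z(t)=W(t)\bar z$.*

*Proof.* The right side of (1) is $A(t)(x-\bar x)+qBJ\bar z$ plus a constant. Hence the zero-mean part of (1) is equivalent to $x-\bar x=Y\bar z$. The mean of (1) is (5). □

### 3.2 A Series of Polynomials in the Duty Cycle

A series with polynomial coefficients in $D$ was proposed in [1, Eq. (17)] for the buck converter. The matrix $Q$ has a series of this kind even when $A_1\ne A_2$. It gives derivative bounds that do not involve $N$.

**Lemma 2.** *Let $\lambda<1$. Then $Q\in C^2[0,1]$, and $Q-DI$ vanishes with its first derivative at $D=0$ and $D=1$. If $Q^0$ belongs to the reference converter, then*

$$\|Q''\|\le\frac{2\pi\lambda\|B\|\|C\|}{3(1-\lambda)^3},\qquad \|(Q-Q^0)''\|\le\frac{\delta}{3(1-\lambda)^5} \tag{8}$$

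*Proof.* Since $\mathcal I$ is skew-adjoint, $\langle q\phi\rangle=0$ and

$$Q=DI+\sum_{k\ge1}Q_k,\qquad Q_k=-\langle\phi\,CA(\mathcal IA)^{k-1}\phi B\rangle J$$

The Cauchy-Schwarz inequality gives

$$\|Q_k\|\le\frac{w^2}{12}\,2\pi\lambda^k\|B\|\|C\|,\qquad \|Q_k-Q_k^0\|\le\frac{w^2}{12}\,k\delta\lambda^{k-1} \tag{9}$$

For the second bound, replace $B$, $C$ and the $k$ factors $A$ by their reference values one at a time.

On each stage, $\phi$ is a polynomial in $(t,D)$ of total degree 2. Applying $\mathcal I$ raises this degree by at most 2, and taking the mean raises it by at most 1. So $Q_k$ is a polynomial in $D$ of degree at most $2k+3$. By (9), both $Q_k$ and $Q_k-Q_k^0$ have the form $w^2P$, with $\deg P\le j:=2k-1$.

Bernstein's inequality [9] states that $\sqrt w\,|P'|\le j\max|P|$ on $[0,1]$ when $\deg P\le j$. It extends to matrices by testing with unit vectors. Write

$$(w^2P)''=(2-12w)P+3ww'P'+w(wP')'$$

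Apply the inequality to $P$ and to $wP'$, using $\sqrt w\le1/2$ and $\sqrt w\,|w'|\le1/4$. This gives

$$\|(w^2P)''\|\le\Big(2+\frac{3j}4+\frac{j(j+1)}4\Big)\max\|P\|\le(k+1)^2\max\|P\|$$

The series therefore converges in $C^2$, and each term has double zeros at both ends. The bounds (8) follow from

$$\sum_{k\ge1}(k+1)^2\lambda^{k-1}\le\frac4{(1-\lambda)^3},\qquad \sum_{k\ge1}k(k+1)^2\lambda^{k-1}=\frac{4+2\lambda}{(1-\lambda)^4}\le\frac4{(1-\lambda)^5}$$

□

### 3.3 Boundary Condition with an Integrator

The derivation in [1] assumes that 1 is not an open-loop multiplier, which fails when an integrator is present. The same determinant argument adapts as follows. Let $\Phi$ be the Jacobian of the closed-loop sampled-data map. Let $\Phi_o$ be the one-period transition matrix of $(x,x_c)$ at fixed $D$.

**Lemma 3.** *At a switching solution with $\det(I-\Phi_o)\ne0$,*

$$\det(I-\Phi)=\frac{k\det(I-\Phi_o)}{\dot h(D)-\dot y(D^-)}\,M'(D) \tag{10}$$

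*Proof.* Put $X=(x,x_c)$. The unknowns $X(0),\xi(0),D$ solve

$$X(0)-X(1)=0,\qquad \langle v_o\rangle-v_r=0,\qquad y(D)-h(D)=0$$

Compute the Jacobian determinant of this system in two ways. Eliminating $D$ by the third equation gives $(\dot y-\dot h)\det(I-\Phi)$. The unknown $\xi(0)$ occurs only in the third equation, with coefficient $k$. Eliminating $X(0)$ by the first equation therefore gives $-kM'(D)\det(I-\Phi_o)$. □

Under (H2), $\det(I-\Phi_o)>0$. Hence 1 is a multiplier exactly when $M'(D)=0$. If $M'(D)<0$, there is a real multiplier greater than 1.

## 4 Lossless Converter: No SNB Above Resonance

Define

$$m(\lambda)=\Big(1+\frac{\pi\lambda}{1-\lambda}\Big)^{-2} \tag{11}$$

**Theorem 1.** *For a lossless single-switch converter of any order with $\lambda<1$, one has $Q(D)=n(D)I$, where $n(0)=0$, $n(1)=1$, and*

$$n'(D)\ge m(\lambda)>0,\qquad |n''(D)|\le\frac{28\lambda^2}{(1-\lambda)^3} \tag{12}$$

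*In particular, the exact mean values at duty cycle $D$ are those of the average model at duty cycle $n(D)$.*

*Proof.* **Step 1: a formula for $n'$.** Let a tilde refer to a second duty cycle $\tilde D$. By (7), $\dot Y=A_2Y+qBJW+\text{const}$. Take the mean of $\frac d{dt}(Y^\top\tilde Y)$, which is zero. The terms in $A_2$ cancel by skew-symmetry, and the constants drop out because $Y$ and $\tilde Y$ have zero mean. Since $B^\top Y=W-I$, what remains is

$$J\tilde Q-Q^\top J=\int_D^{\tilde D}W(t)^\top J\,\tilde W(t)\,dt \tag{13}$$

For $\tilde D=D$, this says that the $2\times2$ matrix $JQ$ is skew-symmetric. Hence $Q=nI$, and the end values follow from Lemma 2.

The identity

$$\tilde Y-Y=\mathcal I\tilde A(\tilde Y-Y)+\mathcal I\big((\tilde q-q)BJW\big)$$

shows that $\tilde Y\to Y$ as $\tilde D\to D$, first in $L^2$ and then uniformly. Also $W^\top JW=(\det W)J$. So (13) gives

$$n'(D)=\det W(t)\big|_{t=D} \tag{14}$$

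**Step 2: a chord inequality.** Fix $t_0$, and let $\dot U=A(t_0+t)U$ with $U(0)=I$. The matrix $U(t)$ is orthogonal. For a unit vector $e$, the point $u(t)=U(t)e$ moves on the unit sphere with speed at most $2\pi\lambda$. For $0\le t\le1$, its angle to $u(1/2)$ is thus at most $2\pi\lambda|t-1/2|<\pi$. Therefore

$$\Big|\int_0^1u\,dt\Big|\ge\int_0^1\cos\big(2\pi\lambda(t-\tfrac12)\big)dt=\frac{\sin\pi\lambda}{\pi\lambda}\ge1-\lambda \tag{15}$$

So every singular value of $\int_0^1U\,dt$ is at least $1-\lambda$.

**Step 3: $W(t_0)$ is invertible.** For any $\zeta\in\mathbf R^2$, put

$$\zeta_0=W(t_0)\zeta,\qquad g(t)=\big(Y(t_0+t)-Y(t_0)\big)\zeta$$

Then $g(0)=g(1)=0$, and for some constant vector $c$,

$$\dot g=A(t_0+t)g+f,\qquad f=c+\big(q(t_0+t)-\tfrac12\big)BJ\zeta_0$$

The end conditions give $\int_0^1U^\top f\,dt=0$. By Step 2,

$$|c|\le\frac{\|B\||\zeta_0|}{2(1-\lambda)},\qquad\text{so}\qquad |f|\le\frac{\|B\||\zeta_0|}{1-\lambda}$$

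Since $U$ is orthogonal, $|g(t)|\le\min(t,1-t)\sup|f|$. Since $\langle Y\rangle=0$, one has $\zeta=\zeta_0+B^\top\langle g\rangle$. It follows that

$$|\zeta|\le\Big(1+\frac{\|B\|^2}{4(1-\lambda)}\Big)|W(t_0)\zeta| \tag{16}$$

By (14), $n'$ never vanishes. As $n'(0)=1$, it is positive, and it is at least the inverse square of the factor in (16).

**Step 4: balancing the ports.** Replace $B$ by $BH$, where $H$ is a $2\times2$ matrix with $\det H=1$. This leaves $A_1$ and $A_2$ unchanged and replaces $W$ by $H^\top WH^{-\top}$. So $n$ is unchanged. By the singular value decomposition of $B$,

$$\inf_H\|BH\|^2=\sqrt{\det B^\top B}=\|A_1-A_2\|\le4\pi\lambda$$

Inserting this in (16) and in the first bound of (8) proves (12). □

**Corollary 1.** *In Theorem 1, suppose that $A_*=A_2+n_*BJB^\top$ is invertible for some number $n_*$. Then $M(D)$ is a fractional linear function of $n(D)$. Unless it is constant, it is one-to-one and has no critical point on the set of duty cycles with a unique periodic solution.*

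*Proof.* The matrix $B^\top A_*^{-1}B$ is skew-symmetric, so it equals $\kappa J$ for some $\kappa$. Let $x_*,z_*$ solve (5) with $p=n_*z_*$. For $p=n\bar z$, (5) gives

$$\bar z=\frac{z_*}{1-\kappa(n-n_*)},\qquad \bar x=x_*-(n-n_*)A_*^{-1}BJ\bar z$$

Thus $\bar x$ and $p$ are fractional linear in $n$ with a common denominator, and $n'>0$. □

*Remarks:*

(a) The transformer model with ratio $D$ is the averaged PWM switch [8]. That a lossless converter acts as some DC transformer is a familiar consequence of power balance [10]. The new assertion is (12).

(b) Inequality (15) is a case of Schur's comparison theorem for curves of bounded curvature [11]. A zero of $n'$ would require such a curve to return to its starting point within one clock period. A related curvature argument was used by Yorke [12] to bound the periods of Lipschitz flows.

## 5 Lossy Converter: At Most Two Solutions

With $m=m(\lambda)$, define

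$$\varepsilon(\lambda)=\frac{0.3\,(1-\lambda)^5\,m^3}{m+14\lambda^2(1-\lambda)^{-3}} \tag{17}$$

This is positive for every $\lambda<1$. For example, $\varepsilon(0.01)>0.25$ and $\varepsilon(0.1)>0.039$.

**Theorem 2.** *Consider a single-switch converter of any order that satisfies (H1) and (H2), with any regulator of the form (2). Suppose that*

$$\lambda<1\qquad\text{and}\qquad\chi\delta\le\varepsilon(\lambda) \tag{18}$$

*Then the following statements hold.*

*(a) For each $v_r$, the equation $M(D)=v_r$ has at most two roots in $(0,1)$, counted with multiplicity. There are at most two switching solutions.*

*(b) If there are two, one of them has a real multiplier greater than 1.*

*(c) A switching solution can have a multiplier at 1 only at the strict global maximum or minimum of $M$ on $(0,1)$. At such a point $M''\ne0$.*

*(d) If $A_1$ and $A_2$ are invertible and $M_a'(0)>0>M_a'(1)$, then $M$ is $\Lambda$-shaped: it has exactly one critical point, which is a maximum.*

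*Proof.* **Step 1: change of parameter.** Let $n(D)$ belong to the reference converter. By Theorem 1, $n$ can replace $D$ as a $C^2$ coordinate on $[0,1]$. Put $\Delta=Q-nI$ and $K=\delta/(3(1-\lambda)^5)$. Lemma 2 gives $\|\Delta''\|\le K$. Integrating from the nearer end gives $\|\Delta'\|\le K/2$ and $\|\Delta\|\le K/8$. By (12),

$$\Big\|\frac{d^2\Delta}{dn^2}\Big\|=\Big\|\frac{\Delta''}{n'^2}-\frac{\Delta'n''}{n'^3}\Big\|\le K\,\frac{m+14\lambda^2(1-\lambda)^{-3}}{m^3}=\frac{\delta}{10\,\varepsilon(\lambda)}$$

The same bound holds for $\Delta$ and $d\Delta/dn$. Write

$$\hat Q=G^\top QG^{-\top}=nI+[e_{ij}]$$

Each $e_{ij}$ and its first two derivatives in $n$ are then bounded by

$$\eta:=\frac{\chi\delta}{10\,\varepsilon(\lambda)}\le\frac1{10}$$

**Step 2: solution of the DC equations.** Put $\hat z=G^\top\bar z$ and $\hat p=G^\top p$. Relation (6) becomes $\hat z_1+\hat p_2=0$. On this three-dimensional subspace, use the coordinates

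$$s=(s_0,s_1,s_2)=(\hat z_2,\ \hat p_2,\ -\hat p_1) \tag{19}$$

By (H1), the DC plane is $\ell\cdot s=1$ for some $\ell\in\mathbf R^3$. On it $\langle v_o\rangle=\mu\cdot s$, where $\mu$ and $\ell$ are linearly independent.

Since $1+\hat Q_{21}\ne0$, the equations $\hat p=\hat Q\hat z$ and $\hat z_1+\hat p_2=0$ hold exactly when $\hat z$ is a multiple of $(-\hat Q_{22},1+\hat Q_{21})$ and $\hat p=\hat Q\hat z$. Equivalently, $s$ is a multiple of

$$\psi=\big(1+e_{21},\ \ n+e_{22},\ \ n^2+n(e_{11}+e_{22})+e_{11}e_{22}-e_{12}e_{21}-e_{12}\big) \tag{20}$$

By (H2), a periodic solution exists for each $D\in(0,1)$, so $\ell\cdot\psi\ne0$ there. Lemma 1, and the same calculation with $Q=DI$, give

$$M(D)=\frac{\mu\cdot\psi}{\ell\cdot\psi},\qquad M_a(D)=\frac{\mu\cdot(1,D,D^2)}{\ell\cdot(1,D,D^2)} \tag{21}$$

**Step 3: counting zeros.** Let $c=(c_0,c_1,c_2)\ne0$. The claim is that $f=c\cdot\psi$ has at most two zeros for $n\in[0,1]$, counted with multiplicity.

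The third component of $\psi-(1,n,n^2)$ and its first two derivatives are bounded by $7\eta+8\eta^2\le8\eta$. Hence $f-(c_0+c_1n+c_2n^2)$ and its first two derivatives are bounded by

$$\rho=\eta\,(|c_0|+|c_1|+8|c_2|)$$

Suppose that $f$ has three zeros. By Rolle's theorem, each of $f''$, $f'$ and $f$ vanishes somewhere in $[0,1]$. In turn, this gives

$$|c_2|\le\rho/2,\qquad |c_1|\le2|c_2|+\rho\le2\rho,\qquad |c_0|\le|c_1|+|c_2|+\rho\le3.5\rho$$

Therefore $\rho\le9.5\,\eta\rho\le0.95\rho$. This forces $\rho=0$ and then $c=0$, a contradiction.

**Step 4: conclusions.** Taking $c=\mu-v_r\ell$ proves the root count in (a). A switching solution must satisfy $M(D)=v_r$. Its duty cycle determines the periodic functions $x$ and $x_c$, and the switching condition then determines $\xi$. This proves (a).

Two distinct roots are simple and consecutive, so $M'$ is negative at one of them. Lemma 3 gives (b).

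A multiplier at 1 requires a double root. By (a), this root is not triple and there is no other root. So $M-v_r$ has one strict sign on the rest of $(0,1)$, which proves (c).

The same argument shows that $M$ has at most two critical points, and that $M'$ changes sign at each. In case (d), the denominators in (21) are nonzero at both ends. By Lemma 2, $M$ and $M_a$ have the same slopes there. The number of critical points is therefore odd, so it is one. □

*Remarks:*

(a) By (20) and (21), the exact curve is the average curve evaluated at $n(D)$, apart from the terms $e_{ij}$, which are bounded by a multiple of the loss number. Lossless ripple only moves the critical duty cycle. Any change in the critical reference comes from the $e_{ij}$.

(b) No lower bound on a parasitic resistance is needed. The theorem thus remains valid as the boost SNB near $D=1-\sqrt{r/R}$ approaches $D=1$.

**Example 1.** Consider the boost converter with a type III compensator in [3, Example 2]. It has $f_s=300$ kHz, $L=46.6\ \mu$H, $C_o=3$ mF, $R=23\ \Omega$, inductor resistance $r=0.6\ \Omega$ and capacitor resistance $R_c=18$ m$\Omega$.

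Put $\kappa=R/(R+R_c)$ and $R_0=R$. The model (1) holds with $i=i_L$ and $v=\kappa(v_C+R_ci_L)$. Relation (6) is $V=RI-\kappa RI_q$, so $\chi<2.62$. Both $A_i$ have negative definite symmetric parts, so (H2) holds.

Take $B^0=B$, and let $A_i^0$ be the skew-symmetric part of $A_i$. Then

$$\sigma=(r+\kappa R_c)T/L<0.0443,\qquad \beta^2=RT/L<1.646,\qquad \tau<0.0011$$

and $\lambda=0.01$ is admissible. Hence $\chi\delta<0.2<\varepsilon(0.01)$. The average curve

$$M_a(D)=\frac{v_sR(1-D)}{r+\kappa R_c(1-D)+\kappa R(1-D)^2}$$

rises at $D=0$ and falls at $D=1$. By Theorem 2, the exact curve is $\Lambda$-shaped. Two coexisting $T$-periodic solutions are reported in [3]. No regulator of the form (2) can produce a third switching solution or stabilize both. □

## 6 Average Analysis as a Bound for All Solutions

Beyond the critical reference, subharmonic or chaotic operation might conceivably continue. The following maximum power transfer argument excludes this beyond the averaged critical value. It does not need (18).

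**Theorem 3.** *Assume (H1), $C=B^\top$ and $A_2+A_2^\top\le0$. Let $M_a$ have a local maximum at $D_*\in(0,1)$. For any measurable gate signal and any solution of (1) bounded on $[0,\infty)$,*

$$\limsup_{t\to\infty}\frac1t\int_0^tv_o\le M_a(D_*)$$

*In particular, the loop with regulator (2) has no bounded solution when $v_r>M_a(D_*)$.*

*Proof.* Take a sequence of times that attains the upper limit and along which the means of $x$, $qz$ and $x^\top A_2x$ converge. The limits satisfy (5). Multiplying (5) by $\bar x^\top$ shows that, on the DC plane,

$$f:=\bar z^\top Jp=-\bar x^\top A_2\bar x-b^\top\bar x+z_0^\top Jp$$

So $f$ is convex on that plane. The mean of $x^\top\dot x$ tends to zero, which gives $\langle x^\top A_2x\rangle+b^\top\bar x-z_0^\top Jp=0$. By Jensen's inequality, the limit point satisfies

$$f=\langle x^\top A_2x\rangle-\bar x^\top A_2\bar x\le0$$

In the coordinates (19), $f=(s_1^2-s_0s_2)/\det G$. It vanishes on the regular curve of averaged steady states. Let $s_*$ be the point of this curve at $D_*$. The gradient of the quadratic form at $s_*$ is nonzero and orthogonal to $s_*$, so it is not a multiple of $\ell$. Thus $df$ is nonzero on the plane.

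Both $df$ and $\mu$ annihilate the tangent to the curve at $s_*$, so they are proportional on the plane. By convexity, $\mu\cdot(s-s_*)$ has one sign on $\{f\le0\}$. This set contains the averaged curve, and $M_a$ is a nonconstant rational function with a local maximum at $D_*$. The sign is therefore nonpositive.

Finally, a bounded integrator state forces the mean of $v_o$ to tend to $v_r$. □

## 7 Coexisting Stable Solutions

**Theorem 4.** *Neither condition in (18) can be removed. Among single-switch converters with bidirectional switches that satisfy (H1) and (H2):*

*(a) for every $\lambda>1$, there are regulated converters with arbitrarily small $\chi\delta$ and at least $\lceil\lambda\rceil$ asymptotically stable switching solutions;*

*(b) for every $0<\lambda<1$, there is a regulated converter with two asymptotically stable switching solutions, although $M_a$ is strictly increasing.*

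Both parts use $y=k\xi$ and $h(t)=t$, with $k$ small. Under (H2), each root of $M(D)=v_r$ with $M'(D)>0$ then gives an asymptotically stable switching solution.

To see this, note that $\dot y=O(k)$, so the ramp is crossed once and transversally. As $k\to0$, the multipliers tend to the open-loop multipliers and a simple multiplier 1. The multiplier near 1 is real, and it is less than 1 by (10).

### 7.1 Boost Converter Below Resonance

To prove (a), consider a boost converter with ideal $L$ and $C_o$. It feeds a load $R$ through an inductor $L_f$ carrying the current $i_f$. Let $v_o=Ri_f$, whose mean equals that of $v_C$. Choose a noninteger $\lambda'<\lambda$ with $\lceil\lambda'\rceil=\lceil\lambda\rceil$, and set $\theta=T/\sqrt{LC_o}=2\pi\lambda'$.

Hypothesis (H1) holds with $\chi=(3+\sqrt5)/2$. For (H2), the unforced energy is nonincreasing. If it is constant over a period, then $i_f\equiv0$, hence $v_C\equiv0$, and hence $i_L=0$ in $S_2$. So no multiplier has modulus one.

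As $L_f\to\infty$, one has $\sigma=RT/L_f\to0$, while $\tau=0$ and $\beta$ is fixed. Thus $\delta\to0$, and (3) holds for large $L_f$.

In the limit $1/L_f=0$, the current $i_f$ is constant. Put

$$\zeta=\sqrt L\,i_L+j\sqrt{C_o}\,v_C,\qquad c=T\big(v_s/\sqrt L-ji_f/\sqrt{C_o}\big)$$

Then $\dot\zeta=c$ in $S_1$ and $\dot\zeta=j\theta\zeta+c$ in $S_2$. If $e^{j\theta(1-D)}\ne1$, the periodic solution is unique. Integration gives $\langle\zeta\rangle=jcM_0(D)/\theta$, and hence $\langle v_C\rangle=v_sM_0(D)$, where

$$M_0(D)=1+D+\frac{\theta D^2}2\cot\frac{\theta(1-D)}2 \tag{22}$$

Its derivative is

$$M_0'(D)=\Big(1+\frac{\theta D}2\cot\frac{\theta(1-D)}2\Big)^2+\frac{\theta^2D^2}4>0$$

The poles divide $(0,1)$ into $\lceil\lambda\rceil$ intervals. On each, $M_0$ rises to $+\infty$, starting from $1$ or from $-\infty$. Thus $M_0=2$ has $\lceil\lambda\rceil$ roots with positive slope.

For finite $L_f$, periodicity of $i_f$ is equivalent to $\langle v_C\rangle=R\langle i_f\rangle$. Together with periodicity of $\zeta$, this is a linear system for the initial state. It is analytic in $(D,1/L_f)$, and it is nonsingular at $1/L_f=0$ away from the poles. All the roots therefore persist for large $L_f$, with $v_r=2v_s$. This proves (a).

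### 7.2 Buck Converter at Light Loading

To prove (b), consider a buck converter with inductor resistance $r>0$, and regulate its mean input current, so that $v_o=qi_L$. Fix $T$ small enough that (3) holds for all large $R$. The matrix $A_1=A_2$ is Hurwitz, and (6) is $V_d=(R+r)I$. So (H1) and (H2) hold, and

$$M_a(D)=\frac{v_sD^2}{R+r}$$

By Lemma 2, $M(0)=0$, $M(1)=v_s/(R+r)$ and $M'(1)>0$. Power balance gives $v_sM(1/2)\ge r\langle i_L^2\rangle$. As $R\to\infty$, the first harmonic of $i_L$ at $D=1/2$ has a nonzero limit. Hence $M(1/2)>M(1)$ for large $R$.

Choose $D_1\in(1/2,1)$ with $0<M(D_1)<M(1)$, and choose a regular value $v_r$ between $M(D_1)$ and $M(1)$. Then $M$ crosses $v_r$ with positive slope in both $(0,1/2)$ and $(D_1,1)$. This proves (b). □

## 8 Conclusion

The picture of SNB as the merging of just two solutions, obtained in [1] for second-order converters, holds exactly for regulated single-switch converters of every order under (H1), (H2) and (18). Two properties are responsible.

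1. Above resonance, lossless ripple only relabels the duty cycle, and it does so monotonically.
2. The averaged steady states of one PWM switch lie on a conic, which a line meets at most twice. This count survives losses up to the bound (17).

In this class there is no hysteresis between switching solutions, and SNB marks an end of the regulation range. A jump to a saturated or subharmonic attractor remains possible. The threshold $\lambda=1$ is sharp, while no optimality is claimed for the constant $\varepsilon(\lambda)$.
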